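\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\av}{\mathsf E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\fb}{\mathrm{fb}}

\title{\bf Learning the Value of Stochastic Controls with Unknown Drifts and Running Rewards: Resets, Transience and Minimax Rates}
\author{Claude}
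\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many trajectories are needed to learn the optimal value of an entropy-regularized control problem for Brownian motion on the $d$-dimensional torus, when the drift and the running reward are unknown functions of smoothness $s$. The answer depends on whether the state can be reset, as in the data assumption of Ma, Wang, Zhang and Zhou \cite{MWZZ}. With resets, the minimax number of trajectories for accuracy $\e$ is $\e^{-2}+\e^{-1-(\min\{d,2\}+2)/(4s)}$, up to logarithms. For Lipschitz coefficients this is the Monte Carlo rate in every dimension. From constant-action trajectories without resets, it is $\e^{-2}+\e^{-1-(d+2)/(4s)}$, up to constants. Feedback controls cannot substitute for resets: with them the exponent still grows linearly in $d$. Resets improve the exponent if and only if $d\ge3$ and $s<(d+2)/4$, the threshold in $d$ being that of transience. For learning a near-optimal policy they never improve the rate. The time horizon and the temperature are arbitrary.
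\end{abstract}

\noindent{\bf Keywords.} Stochastic control, reinforcement learning, exploratory HJB equation, resets, minimax rates, functional estimation.

\section{Introduction}

Reinforcement learning (RL) promises to solve a control problem without first identifying its model. In continuous time the promise matters most for the drift, about which a short piece of trajectory says very little. Wang, Zariphopoulou and Zhou \cite{WZZ} formulated continuous-time RL through relaxed controls and entropy regularization. Algorithms and convergence results in this framework are due to Jia and Zhou \cite{JZ} and Tang and Zhou \cite{TZ}, among others.

Our starting point is the paper of Ma, Wang, Zhang and Zhou \cite{MWZZ}. When the diffusion coefficient and the terminal reward are known, they construct a fixed-point loss that involves neither the drift nor the running reward, and show that it controls the error in the value function and its gradient. See \cite{Zhang} for a time-inconsistent extension. The loss requires trajectories started from any time and state that the learner chooses. We call this ability a {\it reset}. The authors point out that the requirement is strong, and they close by asking what can be done when it fails. Their error bounds are stated for exact expectations, so a more basic question is also left open. How much data does the problem require, and how much of it do resets save?

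This paper answers these questions in the periodic setting, with unit diffusion and finitely many actions. For coefficients that are Lipschitz in space and $\frac12$-H\"older in time, as in \cite{MWZZ}, the minimax numbers of trajectories are as follows.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
&with resets&constant actions, no resets\\\hline
optimal value within $\e$&$\e^{-2}$, up to logarithms&$\e^{-2}+\e^{-(d+6)/4}$\\\hline
$\e$-optimal policy&$\e^{-(d+4)/2}$&$\e^{-(d+4)/2}$\\\hline
\end{tabular}
\end{center}
Thus, with resets, the solution of a nonlinear HJB equation with unknown coefficients costs hardly more data than a single expectation. For comparison, the one-step formula of \cite{MWZZ} has bias $O(\sqrt{\Delta t})$ and variance of order $1/\Delta t$, so these bounds call for $\e^{-4}$ trajectories to evaluate it at just one point. Theorem \ref{main} treats general smoothness, and also learners who use arbitrary feedback controls.

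Let us place these results in the literature. Mou \cite{Mou} and Yao, Zhang, Yang and Zhu \cite{YZYZ} give guarantees for learning controlled diffusions from off-policy data. They aim at whole value functions or policies, whereas we show that the optimal value can be much cheaper than the policy. Multilevel Picard methods \cite{HJK,Poly} compute point values of gradient-dependent semilinear equations with dimension-free exponents, but they evaluate the nonlinearity exactly. For discounted entropy-regularized Markov decision processes with a simulator, Grill et al.\ \cite{Grill} obtain $\tilde O(\e^{-4})$ queries, and Meunier, Reisinger and Zhang \cite{MRZ} obtain polynomial bounds for general action spaces. Those bounds are not uniform as the time step vanishes. The role of resets in discrete time under function approximation is studied in \cite{MFR,KLS}, and a gap between value estimation and policy learning is known for contextual bandits \cite{KVB}. We are not aware of earlier matching bounds for the optimal value of a diffusion with nonparametric drift, with or without resets.

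Our tools have several ancestors. The elbow in the rate without resets has the form found by Bickel and Ritov \cite{BR} and Birg\'e and Massart \cite{BM} for integral functionals of a density. Expansion around a pilot estimate, with multiscale truncation of the higher-order terms, comes from Kerkyacharian and Picard \cite{KP} and Robins et al.\ \cite{RLTV}. We also use particle splitting \cite{KH}, multilevel Monte Carlo \cite{Giles}, and the methods of fuzzy hypotheses and of Assouad \cite{Tsy}. The new difficulties are that the functional is nonlocal, that the unknown drift itself decides where it is observed, and that the learner is adaptive. The last of these leads to counting collisions between trajectories, which is where transience enters.

We state the results and outline the method in \S\ref{s2}. The expansion of the value is derived in \S\ref{s3}. The estimators without and with resets are in \S\ref{s4} and \S\ref{s5}, and the lower bounds are in \S\ref{s6}. Open questions are listed in \S\ref{s7}, and three proofs are deferred to the Appendix.

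\section{Problem Formulation}\label{s2}

\noindent{\bf Notations.}
\begin{itemize}
\item $Q:=[0,T]\times\TT^d$, with points $z=(t,x)$ and parabolic dimension $D:=d+2$. The norm of $L^q(Q)$ is $\|\cdot\|_q$, and $p_t$ is the transition density of Brownian motion on $\TT^d=\mathbb R^d/\mathbb Z^d$.
\item For noninteger $s>0$, $C^s$ is the parabolic H\"older space $C^{s/2,s}(Q)$. By $C^1$ we mean the functions that are Lipschitz in $x$ and $\frac12$-H\"older in $t$. Throughout, $s$ is noninteger or equal to $1$. The $C^s$ norm of a vector is the largest norm of a component.
\item The {\it cells of level $k$} partition $Q$ into products $R=I\times O$ of a time interval of length $T4^{-k}$ and a cube of side $2^{-k}$. The operator $\av_k$ averages over these cells, and $\Delta_k:=\av_k-\av_{k-1}$.
\item Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on the quantities $d,s,L,T,\lambda,|A|,g$ below. The accuracy $\e$ is always sufficiently small.
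\end{itemize}

\subsection{Entropy-regularized control and the data}

\begin{assum}\label{a1}
The action set $A$ is finite with $|A|\ge2$. The horizon $T$, the temperature $\lambda>0$ and the nonconstant terminal reward $g\in C^\infty(\TT^d)$ are known. The model $\theta=(\theta_a)_{a\in A}$, where $\theta_a=(b_a,r_a):Q\to\mathbb R^d\times\mathbb R$ consists of the drift and the running reward, is an unknown element of $\Theta:=\{\theta:\|\theta\|_{C^s}\le L\}$.
\end{assum}

A policy is a Borel map $\pi$ from $Q$ to the probability vectors on $A$. With $X_0$ uniform on $\TT^d$, its state process and reward are
\[
dX_t=\sum_a(\pi_ab_a)(t,X_t)\,dt+dB_t,\qquad
J(\pi):=\E\Big[g(X_T)+\int_0^T\sum_a\pi_a(r_a-\lambda\ln\pi_a)(t,X_t)\,dt\Big].
\]
As in \cite{WZZ,MWZZ}, the value function $u$ is the classical solution of the exploratory HJB equation
\begin{equation}\label{hjb}
u_t+\tfrac12\Delta u+H(\theta,u_x)=0,\quad u(T,\cdot)=g,\qquad H(\theta,v):=\lambda\ln\sum_ae^{(b_a\cdot v+r_a)/\lambda}.
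\end{equation}
Write $v:=u_x$. The optimal policy is $\pi^*_a\propto e^{(b_a\cdot v+r_a)/\lambda}$. Integrating \eqref{hjb}, we see that the optimal value is
\begin{equation}\label{U}
U(\theta):=\sup_\pi J(\pi)=\int_{\TT^d}u(0,x)\,dx=\int_{\TT^d}g+\int_QH(\theta,v).
\end{equation}

\begin{assum}\label{a2}
The learner collects trajectories one after another. Each is observed continuously up to time $T$, together with the running reward along it. All choices may depend on past observations and on private randomness. There are three protocols.

{\rm(con)} Each trajectory starts at time $0$ from a fresh uniform point and uses one constant action.

{\rm(fb)} Each trajectory starts as in {\rm(con)}, but any nonanticipative $A$-valued control may be used.

{\rm(res)} Any such control may be used, and the learner also chooses the starting time and state.
\end{assum}

Controlled equations are understood in the weak sense, through Girsanov's theorem. Protocol (res) with constant actions is the data assumption of \cite{MWZZ}, and (con) is that assumption with the resets removed. For each protocol, let $N(\e)$ be the least $n$ such that some learner using at most $n$ trajectories returns $\hat U$ with
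\[
\inf_{\theta\in\Theta}\PP_\theta\big(|\hat U-U(\theta)|\le\e\big)\ge\tfrac34 .
\]
Clearly $N_\res\le N_\fb\le N_\con$. Our main result is the following.

\begin{thm}\label{main}
Let
\[
\kappa_\con:=\max\Big\{2,\ 1+\frac{d+2}{4s}\Big\},\qquad
\kappa_\res:=\max\Big\{2,\ 1+\frac{\min\{d,2\}+2}{4s}\Big\}.
\]

{\rm(i)} $N_\con(\e)\asymp\e^{-\kappa_\con}$.

{\rm(ii)} $c\,\e^{-\kappa_\res}|\ln\e|^{-1/2}\le N_\res(\e)\le\e^{-\kappa_\res}|\ln\e|^C$. The upper bound uses only constant actions. It also holds for estimating $u(z)$ and $u_x(z)$ at any given $z\in Q$.

{\rm(iii)} If $d\le4s+2$, then $N_\fb(\e)\asymp\e^{-\kappa_\con}$. If $d>4s+2$, then
\[
N_\fb(\e)\ge c\max\Big\{\e^{-2-\frac1s},\ \e^{-\frac{4s+d+2}{4s+4}}|\ln\e|^{-C}\Big\}.
\]

{\rm(iv)} In each protocol, the minimax number of trajectories needed to return a policy $\hat\pi$ with $J(\hat\pi)\ge U(\theta)-\e$, with probability at least $\frac34$, is $\asymp\e^{-1-(d+2)/(2s)}$.
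\end{thm}

\begin{rem}
(i) By comparing exponents, $N_\fb/N_\res$ grows at least like a power of $1/\e$ if $d\ge3$ and $s<(d+2)/4$. In all other cases it is bounded by a power of $|\ln\e|$.

(ii) The lower bounds use models with $r=0$. They therefore remain true if the running reward is known, or can be queried anywhere for free.

(iii) We count trajectories, not arithmetic operations, and the constants depend on $d$.
\end{rem}

\subsection{Plan of attack}

A trajectory does not directly give an unbiased estimate of a linear functional of $b$, because its law depends on $b$. We therefore change the unknown. Let $\rho_a(t,\cdot)$ be the density of $X_t$ under the constant action $a$ and the uniform initial law, and define the {\it current}
\[
j_a=(j_a^b,j_a^r):=\rho_a\theta_a,\qquad j:=(j_a)_{a\in A}.
\]
Along such a trajectory, for bounded Borel $\varphi$,
\begin{equation}\label{Y}
Y(\varphi):=\int_0^T\varphi(t,X_t)\,\big(dX_t,\ r_a(t,X_t)\,dt\big)\qquad\text{satisfies}\qquad\E Y(\varphi)=\int_Q\varphi\,j_a .
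\end{equation}
The Fokker--Planck equation expresses $\rho_a$ as an affine function of $j_a$, so the value is a smooth functional of $j$. After a crude pilot estimate it may be replaced by a Taylor polynomial of fixed degree.

Without resets we insert independent estimates of $j$ into this polynomial and discard the negligible combinations of scales. With resets we can do better. Splitting lets us measure $j$ on one small cell without paying for the small probability of reaching it. Moreover, refining the cells to level $k$ changes the polynomial only by about $4^{-ks}$ (for $s\le1$), although it changes $j$ by $2^{-ks}$. This cancellation holds for the sum of the absolute values of the coefficients, so only a few randomly chosen cells have to be measured.

\section{Expansion of the Value}\label{s3}

Define $\cU f(t,\cdot):=\int_t^Tp_{t'-t}*f(t',\cdot)\,dt'$ and $\cV f:=\nabla_x\cU f$. Let $\cV^*$ be the adjoint of $\cV$, and put $u^0(t,\cdot):=p_{T-t}*g$. Duhamel's formula gives
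\begin{equation}\label{sys}
\rho_a=1+\cV^*j_a^b,\qquad v=u^0_x+\cV H(j/\rho,v),\qquad u=u^0+\cU H(j/\rho,v),
\end{equation}
where $j/\rho:=(j_a/\rho_a)_a$. We first collect some standard estimates.

\begin{lem}\label{std}
{\rm(i)} Let $\mathbf e$ be a vector field with $\|\mathbf e\|_\infty\le C$. For bounded $f$, the equation $w=\cV(f+\mathbf e\cdot w)$ has a unique bounded solution $w=\cG_{\mathbf e}f$. The kernel of $\cG_{\mathbf e}$ vanishes for $t'\le t$, and otherwise equals
\[
\nabla p_{t'-t}(x-x')+O\big(p_{2(t'-t)}(x-x')\big).
\]

{\rm(ii)} Let $X$ be Brownian motion plus a progressively measurable drift bounded by $C$. If $X_t=x$, then $X_{t'}$ has density at most $Cp_{2(t'-t)}(\cdot-x)$. If $X_0$ is uniform, then the density is at most $C$, and it is at least $c$ when the drift is a function of $(t,X_t)$.

{\rm(iii)} For $\theta\in\Theta$ we have $\|j\|_{C^s}\le C$ and $\E|Y(\varphi)|^2\le C\|\varphi\|_2^2$.
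\end{lem}

\begin{proof}
We have $|\nabla p_t|\le Ct^{-1/2}p_{2t}$. The $n$-fold space-time convolution of this bound is at most $C^nt^{n/2-1}p_{2t}/\Gamma(n/2)$. Summing the Neumann series proves (i).

For (ii), It\^o's formula shows that the density satisfies $\rho_{t'}\le p_{t'-t}(\cdot-x)+C\int_t^{t'}|\nabla p_{t'-\tau}|*\rho_\tau\,d\tau$. Iterating gives the upper bounds. By \cite{Aronson}, the fundamental solution for $\frac12\Delta$ plus a bounded measurable drift is bounded below by a Gaussian kernel on bounded time intervals. This gives the lower bound.

For (iii), $\cV^*$ maps $L^\infty$ to $C^{1/2}$, and it maps $C^\alpha$ to $C^{\alpha+1}$ for noninteger $\alpha>0$ by Schauder's estimates for the heat equation \cite[Ch.\ IV]{LSU}. Bootstrapping in $\rho_a=1+\cV^*(\rho_ab_a)$ bounds $\rho_a$, and hence $j_a$, in $C^s$. The last claim follows from It\^o's isometry and $\rho_a\le C$.
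\end{proof}

Fix $\hat\theta\in\Theta$, with current $\hat\jmath$. There is $\eta_0>0$, independent of $\hat\theta$, such that $1+\cV^*j^b_a\ge c$ whenever $\|j-\hat\jmath\|_\infty\le\eta_0$. Since $H$ is Lipschitz in $v$, the system \eqref{sys} then has a unique bounded solution, with uniform bounds. Through \eqref{sys} and \eqref{U} we may therefore regard $U$, $u(z)$ and $v(z)$ as functionals of $j$ on this ball.

From now on we suppress the component indices of $j$, which only add finite sums. For an $m$-linear form $M$, put
\[
|M|_k:=\sum_{R_1,\dots,R_m}\big|M(1_{R_1},\dots,1_{R_m})\big|,
\]
where the sum is over cells of level $k$. Let $\omega_k:=(k+1)2^{-k\min\{s,1\}}$. The next result, proved in the Appendix, contains all that the estimators need to know about the HJB equation.

\begin{prop}\label{exp}
Let $\Phi(j)$ be $U$, $u(z)$ or a component of $v(z)$, and let $\bar m\ge1$. There are symmetric $m$-linear forms $M_m$ on $L^\infty$, determined by $\hat\theta$ and of norm at most $C$, such that
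\begin{gather}
\Big|\Phi(\hat\jmath+\beta)-\Phi(\hat\jmath)-\sum_{m=1}^{\bar m}M_m(\beta,\dots,\beta)\Big|\le C\|\beta\|_\infty^{\bar m+1}\qquad\text{if }\|\beta\|_\infty\le\eta_0,\label{tay}\\
|M_m|_k\le C\quad(k\ge0),\qquad\big|M_m(\Delta_k\,\cdot,\av_{k-1}\,\cdot,\dots,\av_{k-1}\,\cdot)\big|_k\le C\omega_k\quad(k\ge1).\label{can}
\end{gather}
If $\Phi=U$, then also
\begin{equation}\label{L1}
|M_m(f_1,\dots,f_m)|\le C\|f_1\|_1\|f_2\|_\infty\cdots\|f_m\|_\infty .
\end{equation}
The constants may depend on $\bar m$, but not on $\hat\theta$, $z$ or $k$.
\end{prop}

Both estimators start with the same pilot. Collect $\lceil1/\e\rceil$ trajectories for each constant action, without resets. Use \eqref{Y} to estimate $\av_kj$, where $2^k\asymp\e^{-1/(4D)}$. Each cell average has variance at most $C\e2^{Dk}$, so the largest error over the cells has mean square at most $C\e4^{Dk}\le C\e^{1/2}$. Also $\|j-\av_kj\|_\infty\le C2^{-k\min\{s,1\}}$. From a countable subset of $\Theta$ that is dense in the uniform norm, choose $\hat\theta$ whose current minimizes, up to $\e$, the uniform distance to this estimate. With probability tending to one, uniformly in $\theta$, the function $\beta:=j-\hat\jmath$ satisfies
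\begin{equation}\label{pilot}
\|\beta\|_\infty\le\eta:=\e^{\min\{s,1\}/(5D)},\qquad\|\beta\|_{C^s}\le C .
\end{equation}
Fix $\bar m:=\lceil5D/\min\{s,1\}\rceil$, so that the remainder in \eqref{tay} is $O(\e)$.

In the next two sections we condition on a pilot satisfying \eqref{pilot} and use fresh data. It suffices to estimate each $M_m(\beta,\dots,\beta)$, $m\le\bar m$, with root mean square error $O(\e)$. Chebyshev's inequality and a rescaling of $\e$ then give the required confidence.

\section{Learning without Resets}\label{s4}

Here we prove the upper bound in Theorem \ref{main}(i), which implies the one in (iii). Let $P_k$ be the $L^2$ projection onto the functions that are polynomials of degree at most $\lfloor s\rfloor$ on each cell of level $k$, and let $P_{-1}:=0$. By scaling and Taylor's formula,
\[
\|P_kf\|_\infty\le C\|f\|_\infty,\qquad\|\beta-P_k\beta\|_\infty\le C2^{-ks},
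\]
and the range of $P_k$ has an orthonormal basis $\mathcal B_k$ with $\big\|\sum_{f\in\mathcal B_k}|f|\big\|_\infty\le C2^{Dk/2}$.

Choose an even $K$ with $2^{-Ks}\asymp\e$, and set
\[
K':=K+\lceil\sqrt K\rceil,\qquad n:=\big\lceil\e^{-2}+\e^{-1}2^{DK/4}\big\rceil\asymp\e^{-\kappa_\con}.
\]
Collect $\bar m$ independent batches, each with $n$ trajectories per action. By \eqref{Y}, batch $i$ gives an unbiased estimate $\beta^i=P_{K'}\beta+\zeta^i$ of $P_{K'}\beta$. By Lemma \ref{std}(iii),
\begin{equation}\label{cov}
\E\langle\zeta^i,\varphi\rangle^2\le Cn^{-1}\|\varphi\|_2^2 .
\end{equation}

\begin{lem}\label{var}
For $i\le m$, let $\Pi_i=P_{k_i}-P_{k_i'}$ with $-1\le k_i'<k_i\le K'$. Then $M_m(\Pi_1\beta^1,\dots,\Pi_m\beta^m)$ has mean $M_m(\Pi_1\beta,\dots,\Pi_m\beta)$ and variance at most
\[
C\sum_{\emptyset\ne S\subset\{1,\dots,m\}}n^{-|S|}\,\eta^{2(m-|S|)}\,2^{D(\sum_{i\in S}k_i-\max_{i\in S}k_i)} .
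\]
\end{lem}

\begin{proof}
Expand by multilinearity. The term with $\Pi_i\zeta^i$ in the slots $i\in S\neq\emptyset$ and $\Pi_i\beta$ elsewhere is centered. Apply \eqref{cov} in one slot at a time. The second moment of the term is then at most $Cn^{-|S|}$ times the sum of its squares when each $\zeta^i$, $i\in S$, runs through $\mathcal B_{k_i}$.

Let $i_0\in S$ have the largest $k_i$. In every other slot of $S$, summing squares over $\mathcal B_{k_i}$ is the same as inserting $\sum_{f\in\mathcal B_{k_i}}\pm f$ and taking the mean square over independent signs. This function is bounded by $C2^{Dk_i/2}$. The remaining sum, in slot $i_0$, is the squared norm of a linear functional on $L^2$. Bound it by \eqref{L1} and symmetry, using $\|\Pi_i\beta\|_\infty\le C\eta$.
\end{proof}

For $m=1$ we use $M_1(P_K\beta^1)$. Its bias is $O(\e)$ and its variance is $O(1/n)$.

For $m=2$, put $P:=P_{K/2}$ and $P':=P_K-P$. We use $M_2(P_K\beta^1,P\beta^2)+M_2(P\beta^1,P'\beta^2)$. Its mean is
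\[
M_2(P_K\beta,P_K\beta)-M_2(P'\beta,P'\beta)=M_2(\beta,\beta)+O(\e),
\]
and its variance is at most $C(n^{-1}+n^{-2}2^{DK/2})\le C\e^2$.

For $m\ge3$ we use
\[
\sum_{k_1+\dots+k_m\le K'}M_m\big((P_{k_1}-P_{k_1-1})\beta^1,\dots,(P_{k_m}-P_{k_m-1})\beta^m\big).
\]
Its bias is at most $C\sum_{k>K'}k^{m-1}2^{-ks}=O(\e)$. Consider a term of Lemma \ref{var} with $|S|=l$. If $l=1$, it is at most $\e^2\eta$. If $l\ge2$, we use $(l-1)/l\le l/4$ and $n\ge\e^{-1}2^{DK/4}$ to bound it by
\[
n^{-l}\,2^{DK'(l-1)/l}\,\eta^{2(m-l)}\le\e^l\eta^{2(m-l)}2^{D(K'-K)}\le\e^2\eta\,2^{D(K'-K)} .
\]
The last step uses $m\ge3$ and $\e\le\eta$. There are $O(K^m)$ summands, $2^{D(K'-K)}=\e^{-o(1)}$, and $\eta$ is a fixed positive power of $\e$. So the standard deviation of the sum is $o(\e)$. This proves $N_\con(\e)\le C\e^{-\kappa_\con}$.\qed

\section{Learning with Resets}\label{s5}

\subsection{Measuring the current on one cell}

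One ordinary trajectory estimates the average of $j_a$ over a cell of level $k$ with variance of order $2^{(d+2)k}$. We now remove the factor $2^{dk}$. Restarting inside the cell would lose the unknown weight $\rho_a$, so we approach the cell gradually.

Let $R=I\times O$ be a cell of level $k$. Let $t^-<t^+$ be the endpoints of $I$, and let $x_R$ be the center of $O$. For $0\le i\le k$, put
\[
t_i:=\min\{t^+(1-4^{-i}),\,t^-\},\qquad\ell_i:=\sqrt{t^+-t_i},\qquad h_i(x):=c_i\,\ell_i^{-d}\Big(1+\frac{|x-x_R|}{\ell_i}\Big)^{-d-1},
\]
where $c_i\asymp1$ makes $h_i$ a probability density on $\TT^d$. Then $t_0=0$, $t_k=t^-$, $\ell_k=\sqrt T2^{-k}$, and $\ell_i/2\le\ell_{i+1}\le\ell_i$.

\begin{algo}[Splitting toward the cell $R$, under the constant action $a$]\label{alg}\
\begin{enumerate}
\item Generation $0$ consists of one particle, drawn from $h_0$.
\item For $i=0,\dots,k-1$ and each particle $x$ of generation $i$, request a trajectory from $(t_i,x)$ and read $x':=X_{t_{i+1}}$. Place $\lfloor h_{i+1}(x')/h_i(x)+\mathsf u\rfloor$ particles of generation $i+1$ at $x'$, where $\mathsf u$ is a fresh uniform variable on $[0,1]$.
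\item For each particle $x$ of generation $k$, request a trajectory from $(t^-,x)$ and compute $Y_R:=Y(1_R/|R|)$ along it. Return the sum of the quantities $Y_R/h_k(x)$.
\end{enumerate}
\end{algo}

\begin{lem}\label{split}
The output of Algorithm \ref{alg} has mean $|R|^{-1}\int_Rj_a$ and variance at most $C4^k$. The expected number of trajectories is at most $C(k+1)$.
\end{lem}

\begin{proof}
The rounding in step 2 is unbiased. By induction and the Markov property,
\[
\E\sum_{x\text{ in generation }i}\frac{\varphi(x)}{h_i(x)}=\int_{\TT^d}\varphi\,\rho_a(t_i,\cdot).
\]
Taking $\varphi=h_i$ shows that each generation has expected size at most $C$.

Let $V_i(x):=\E[Y_R\,|\,X_{t_i}=x]$. We claim that
\begin{equation}\label{Vh}
|V_i(x)|\le Ch_i(x),\qquad\E\big[|Y_R|^2\,\big|\,X_{t_k}=x\big]\le C4^kh_k(x)^2 .
\end{equation}
Let $\tau$ be the expected time spent in $R$ by a trajectory from $(t_i,x)$. The two left sides are at most $C\tau/|R|$ and $C\tau/|R|^2$ respectively, and Lemma \ref{std}(ii) gives $\tau\le C\int_Rp_{2(t-t_i)}(x'-x)\,dx'dt$. If $\ell_i^2\ge2|I|$, then $t-t_i\asymp\ell_i^2$ on $I$ and $\operatorname{diam}O\le C\ell_i$, so $\tau\le C|R|h_i(x)$. Otherwise, and in particular for $i=k$, we have $\ell_i\asymp2^{-k}$. The Gaussian tail then gives $\tau\le C|I|(1+|x-x_R|/\ell_i)^{-2d-2}$. This proves \eqref{Vh}.

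The sums of $V_i/h_i$ over the generations $i=0,\dots,k$, followed by the output, form a martingale. Its first term is bounded, and its mean is $\int V_0=|R|^{-1}\int_Rj_a$. Since
\[
h_{i+1}(x')/h_i(x)\le C(1+|x'-x|/\ell_i)^{d+1}\qquad\text{and}\qquad t_{i+1}-t_i\le\ell_i^2,
\]
the offspring numbers have bounded second moments. The particles of a generation evolve independently. By \eqref{Vh}, each contributes at most $C$ to the conditional variance of an increment in step 2, and at most $C4^k$ in step 3. The total variance is at most $C(k+4^k)$.
\end{proof}

\subsection{The multilevel estimator}

We prove the upper bound in Theorem \ref{main}(ii), where $\Phi$ is any of the functionals in Proposition \ref{exp}. Since $C^s\subset C^1$ for $s>1$, and $\kappa_\res=2$ for $s\ge1$, we may assume $s\le1$. Fix $m$, write $M:=M_m$ and $\beta_k:=\av_k\beta$, and put $S_0:=M(\beta_0,\dots,\beta_0)$. For $k\ge1$, put
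\begin{equation}\label{Sk}
S_k:=M(\beta_k,\dots,\beta_k)-M(\beta_{k-1},\dots,\beta_{k-1})=\sum_{l=1}^m\binom mlM(\underbrace{\Delta_k\beta,\dots,\Delta_k\beta}_{l},\beta_{k-1},\dots,\beta_{k-1}).
\end{equation}
In the term $l=1$ we may replace $M$ by the second form in \eqref{can}, because $\Delta_k$ and $\av_{k-1}$ are projections. Recall that $\|\Delta_k\beta\|_\infty\le C2^{-ks}$. Hence $S_k$ is a sum of at most $m$ expressions $M'(f_1,\dots,f_m)$, where the $f_i$ are constant on cells of level $k$ and
\begin{equation}\label{small}
|M'|_k\prod_{i=1}^m\big(\|f_i\|_\infty+2^{-ks}\big)\le C(k+1)4^{-ks}.
\end{equation}
In particular $|S_k|\le C(k+1)4^{-ks}$. Let $K$ be the least integer with $(K+1)4^{-Ks}\le\e$. Then $M(\beta,\dots,\beta)=\sum_{k\le K}S_k+O(\e)$.

To estimate $M'(f_1,\dots,f_m)$, draw $(R_1,\dots,R_m)$ with probability $|M'(1_{R_1},\dots,1_{R_m})|/|M'|_k$. The value of $f_i$ on $R_i$ is a known affine function of the averages of $j$ over $R_i$ and over its parent cell. By Lemma \ref{split}, $O(4^{k(1+s)})$ runs of Algorithm \ref{alg} estimate it without bias and with variance $O(4^{-ks})$. Do this independently for each $i$. Multiply the $m$ estimates together, and multiply the product by $|M'|_k$ and by the sign of the sampled coefficient. The result is unbiased. By \eqref{small}, its second moment is at most $C(k+1)^216^{-ks}$.

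At level $k$, average $\lceil\e^{-2}(K+1)^316^{-ks}\rceil$ independent copies. The total variance is $O(\e^2)$, and the expected number of trajectories is at most
\[
C\sum_{k\le K}(k+1)4^{k(1+s)}\big(1+\e^{-2}(K+1)^316^{-ks}\big)\le\e^{-1-1/s}|\ln\e|^C .
\]
By Markov's inequality we may abort at a large multiple of this number. For $d\ge2$ this is the asserted bound.

For $d=1$ we have $\kappa_\res=\kappa_\con$, so the bound for $U$ is contained in \S\ref{s4}. For point values we estimate the terms of \eqref{Sk} from shared trajectories. This variant is given at the end of \S\ref{app1}.\qed

\section{Lower Bounds}\label{s6}

\subsection{Perturbations of the drift}

After relabeling and reflecting coordinates, $\partial_1g>0$ somewhere. By \eqref{sys}, $|v-u^0_x|\le C\sqrt{T-t}$. So there is a fixed cell $R^*\subset\{t\ge T/2\}$ on which the first component of $v$ satisfies $v_1\ge c$, for every $\theta\in\Theta$. Also $\pi_a^*\ge c$ everywhere.

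Let $\mu$ be the density of the optimal state process, whose drift is $H_v$. Then $\mu=1+\cV^*(\mu H_v)$, and $\mu\asymp1$ by Lemma \ref{std}(ii). By duality, $f=f_0+H_v\cdot\cV f$ implies $\int_Qf=\int_Q\mu f_0$. Apply this to the first two derivatives of $\theta\mapsto H(\theta,v)$. By \eqref{U},
\begin{equation}\label{der}
U'(\theta)[\phi]=\int_Q\mu\,H_\theta\phi,\qquad U''(\theta)[\phi,\phi']=\int_Q\mu\,\nabla^2H\big[(\phi,w),(\phi',w')\big],
\end{equation}
where $w:=\cG_{H_v}(H_\theta\phi)$ and $w':=\cG_{H_v}(H_\theta\phi')$.

Fix two actions $a_1\ne a_2$. Let $\theta^0$ have $b_{a_1}=\frac L2e_1$ and all other components zero. For a cell $R$, let $\psi_R$ be the rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$, supported inside $R$. For $\alpha=(R,a)$, let $\phi_\alpha$ be the perturbation that adds $\psi_Re_1$ to $b_a$.

By \eqref{der}, $U'(\theta)[\phi_{(R^*,a_1)}]\ge c$. So $\theta^0$ and $\theta^0+C\e\phi_{(R^*,a_1)}$ have values more than $2\e$ apart if $C$ is large. By Girsanov's theorem, the relative entropy of the two laws of the data is $O(n\e^2)$. Le Cam's two-point argument gives
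\begin{equation}\label{par}
N_\res(\e)\ge c\,\e^{-2}.
\end{equation}

Now let $k$ be large, $\ell:=2^{-k}$ and $\delta:=c_0\ell^s$. From the cells of level $k$ in $R^*$ we form $\asymp\ell^{-D}$ disjoint pairs $(\alpha,\alpha')$, in one of two ways.
\begin{itemize}
\item {\it Type I.} $\alpha=(R,a_1)$ and $\alpha'=(R,a_2)$. Put $\gamma:=1$.
\item {\it Type II, for $d\ge2$.} $\alpha=(R,a_1)$ and $\alpha'=(R',a_1)$, where $R'$ is the spatial translate of $R$ by $k\ell e_2$. Put $\gamma:=\ell^2k^{-d}$.
\end{itemize}
For $\xi=(\xi_\alpha)$ with entries in $[-1,1]$, indexed by the members of the pairs, let $\theta^\xi:=\theta^0+\delta\sum_\alpha\xi_\alpha\phi_\alpha$. It belongs to $\Theta$ if $c_0$ is small. The following lemma is proved in the Appendix.

\begin{lem}\label{mixed}
For either type and large $k$, the mixed derivatives $U''(\theta^\xi)[\phi_\alpha,\phi_{\alpha'}]$ have the same sign for all pairs and all $\xi$. Their absolute values are at least $c\gamma\ell^D$.
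\end{lem}

Under the priors $\nu_\pm$, the pairs are independent and $(\xi_\alpha,\xi_{\alpha'})\in\{-1,1\}^2$ has probability $\frac14(1\pm\frac12\xi_\alpha\xi_{\alpha'})$. Changing the law of one pair from $\nu_-$ to $\nu_+$ changes the mean of $U$ by $\delta^2$ times an average of its mixed derivative. Changing one sign changes $U$ by $O(\delta\ell^D)$, by \eqref{der}. Lemma \ref{mixed} and the Efron--Stein inequality give
\begin{equation}\label{gap}
\big|\E_{\nu_+}U-\E_{\nu_-}U\big|\ge c\gamma\delta^2,\qquad\operatorname{Var}_{\nu_\pm}U\le C\delta^2\ell^D .
\end{equation}

\subsection{Information and collisions}

Fix a learner that uses $n$ trajectories, and run them consecutively on one clock. Let $\PP_\pm$ be the laws of the data under $\nu_\pm$. Let $\PP_*$ be the law under independent uniform signs. Write $\tau_\alpha$ for the time spent so far in $R$ with action $a$, where $\alpha=(R,a)$.

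At any instant at most one $\phi_\alpha$ acts. So the likelihood of $\theta^\xi$ relative to $\theta^0$ is
\[
\prod_\alpha\exp\big(\xi_\alpha Z_\alpha-\tfrac12\langle Z_\alpha\rangle\big),\qquad Z_\alpha:=\delta\int\psi_R(t,X_t)1_{\{a_t=a\}}\,e_1\cdot(dX_t-b^0_{a}\,dt),
\]
where $a_t$ is the current action and $b^0$ is the drift of $\theta^0$. Under $\PP_*$ the signs are therefore independent given the data, with means $m_\alpha=\tanh Z_\alpha$. These posterior means are bounded continuous martingales starting at zero, and
\begin{equation}\label{qv}
d\langle m_\alpha\rangle\le\delta^2\,d\tau_\alpha,\qquad\langle m_\alpha,m_{\alpha'}\rangle=0 .
\end{equation}
At the final time, $d\PP_\pm/d\PP_*=\prod_{\rm pairs}(1\pm\frac12m_\alpha m_{\alpha'})$ and $\E_*[m_\alpha m_{\alpha'}]=0$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$,
\begin{equation}\label{kl}
\KL(\PP_*\|\PP_\pm)\le\cI:=\sum_{\rm pairs}\E_*\big[m_\alpha^2m_{\alpha'}^2\big].
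\end{equation}

\begin{lem}\label{info}
{\rm(i)} For type I, $\cI\le C\delta^4\ell^2(n+n^2G)$, where
\[
G:=\ell^d\ \text{ in protocol {\rm(fb)}},\qquad G:=\int_0^T\min\{1,\ell^dt^{-d/2}\}\,dt\ \text{ in protocol {\rm(res)}}.
\]

{\rm(ii)} For type I in {\rm(con)}, and for type II in {\rm(fb)}, $\cI\le C\delta^4\ell^Dn^2+Cn\ell^{-D}e^{-ck^2}$.
\end{lem}

\begin{proof}
(i) Let $\tau^i_R$ be the time that trajectory $i$ spends in $R$. By \eqref{qv} and the Burkholder--Davis--Gundy inequality,
\[
\cI\le\sum_\alpha\E_*m_\alpha^4\le C\delta^4\sum_{i,i'}\sum_R\E_*\big[\tau_R^i\tau_R^{i'}\big].
\]
For $i=i'$ the inner sum is at most $T^2\ell^2$. Let $i<i'$, and condition on the model and on everything that precedes trajectory $i'$. In (res) this includes the choice of its starting point $(t_0,x_0)$. By Lemma \ref{std}(ii), the conditional mean of $\tau^{i'}_{I\times O}$ is at most
\[
C|I|\ell^d\ \text{ in (fb)},\qquad C\int_{I\cap(t_0,T]}\min\{1,\ell^d(t-t_0)^{-d/2}\}\,dt\ \text{ in (res)}.
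\]
These bounds do not depend on $O$, and $\sum_O\tau^i_{I\times O}\le T\ell^2$. Summing over $I$ bounds the inner sum by $C\ell^2G$.

(ii) Consider the event that a given trajectory increases both $\tau_\alpha$ and $\tau_{\alpha'}$. For type I in (con) it is impossible. For type II it requires a displacement of $(k-1)\ell$ within a fixed time interval of length $T\ell^2$, so its probability is at most $Ce^{-ck^2}$. By It\^o's formula and \eqref{qv},
\[
\E_*\big[m_\alpha^2m_{\alpha'}^2\big]\le\delta^2\,\E_*\int\big(m_\alpha^2\,d\tau_{\alpha'}+m_{\alpha'}^2\,d\tau_\alpha\big).
\]
Outside the event above, a trajectory contributes to $\int m_\alpha^2\,d\tau_{\alpha'}$ the value of $m_\alpha^2$ at its start, times its increment of $\tau_{\alpha'}$. Without resets, this increment has conditional mean at most $C\ell^D$ given the earlier trajectories. For the same reason, $\E_*m_\alpha^2\le\delta^2\E_*\tau_\alpha\le Cn\delta^2\ell^D$ at all times. Thus each pair contributes at most $C\delta^4n^2\ell^{2D}+Cne^{-ck^2}$.
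\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}(i)--(iii)]
In view of \eqref{par}, only exponents larger than $2$ need an argument. We may therefore assume $D>4s$ when using type I, and $D>4s+8$ when using type II. In both cases $\delta\ell^{D/2}=o(\gamma\delta^2)$.

Choose the largest $k$ for which the gap $c\gamma\delta^2$ in \eqref{gap} is at least $4\e$. By \eqref{gap} and Chebyshev's inequality, a successful learner yields a test between $\PP_+$ and $\PP_-$ whose error probabilities sum to at most $\frac12+o(1)$. By \eqref{kl} and Pinsker's inequality, this forces $\cI\ge c$.

For type I we have $\e\asymp\ell^{2s}$. In (con), Lemma \ref{info}(ii) gives $n\ge c\ell^{-2s-D/2}\asymp\e^{-1-D/(4s)}$. In (res),
\begin{equation}\label{green}
G\asymp\ell\quad(d=1),\qquad G\asymp\ell^2|\ln\ell|\quad(d=2),\qquad G\asymp\ell^2\quad(d\ge3).
\end{equation}
Lemma \ref{info}(i) gives $n\ge c\min\{\ell^{-4s-2},\ell^{-2s-1}G^{-1/2}\}$. The second term is the smaller one, and it yields the bound in (ii). In (fb), the same inequality with $G=\ell^d$ gives
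\[
n\ge c\min\big\{\e^{-2-1/s},\ \e^{-1-D/(4s)}\big\}.
\]
The second term attains the minimum exactly when $d\le4s+2$.

For type II in (fb) we have $\e\asymp\ell^{2s+2}k^{-d}$, and Lemma \ref{info}(ii) gives $n\ge c\ell^{-2s-D/2}$. This is the remaining bound in (iii).
\end{proof}

\begin{rem}
Up to constants, $G$ is the expected time that two independent Brownian paths spend within distance $\ell$ of each other. It is $\ell^d$ for independent uniform starting points, and it is given by \eqref{green} for a common starting point. So resets act by forcing collisions, and they gain a power of $\ell$ precisely in the transient dimensions.
\end{rem}

\section{Conclusions}\label{s7}

We have found the minimax exponents for the optimal value in the data model of \cite{MWZZ}, with and without resets. Resets make the exponent independent of the dimension for $d\ge2$, and no learner without them can do the same. They do not reduce the order of the data needed for a policy.

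One exponent remains undetermined. In protocol (fb) with $d>4s+2$, our upper and lower bounds are both linear in $d$, with slopes $1/(4s)$ and $1/(4s+4)$. In this range the self-collision term in Lemma \ref{info}(i) dominates, which suggests that switching actions within a trajectory may help. We have not proved this. We have also not treated variable diffusion coefficients, unbounded state spaces, a continuum of actions, or the computational cost of the estimators.

\section{Appendix}

\subsection{Proof of Proposition \ref{exp}}\label{app1}

{\it Step 1: smoothing operators.} Call an integral operator with kernel $S(z,z')$ {\it smoothing} if $\sup_z\|S(z,\cdot)\|_1+\sup_{z'}\|S(\cdot,z')\|_1\le C$ and, for $k\ge1$ and $z,\tilde z$ in the same cell of level $k-1$,
\begin{equation}\label{sm}
\|S(z,\cdot)-S(\tilde z,\cdot)\|_1\le C\omega_k,\qquad\|S(z,\cdot)-\av_{k-1}S(z,\cdot)\|_1\le C\omega_k .
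\end{equation}
The operators $\cV,\cV^*,\cU$ are smoothing. Indeed, with $\ell=2^{-k}$, the part of each kernel where $|t-t'|\le C\ell^2$ has mass $O(\ell)$. On the rest, moving either variable within a cell changes the kernel by at most $C\ell|t-t'|^{-1}p_{C|t-t'|}(x-x')$, whose integral is $O(k\ell)$.

Write \eqref{sys} as $y=y^0+\cT F(j,y)$, where $y=(\rho,v,u)$, $\cT=\operatorname{diag}(\cV^*,\cV,\cU)$, and $F$ is a smooth pointwise map. The linearization in $y$ is triangular. By Lemma \ref{std}(i), $I-\cT F_y$ is invertible, and $\cG:=(I-\cT F_y)^{-1}\cT$ has a kernel with bounded $L^1$ norm in each variable. The identities
\[
\cG=\cT+\cT F_y\cG=\cT+\cG F_y\cT
\]
give the first and second parts of \eqref{sm}, respectively. So $\cG$ is smoothing.

By the implicit function theorem in the uniform norm, $j\mapsto y$ is smooth. Differentiating $m$ times, we find that $y^{(m)}[f_1,\dots,f_m]$ is $\cG$ applied to a finite sum of products. Each product consists of a derivative of $F$ at $(j,y)$, some of the $f_i$, and derivatives of $y$ of order less than $m$ in the remaining $f_i$. By induction, all derivatives are uniformly bounded on the ball of radius $\eta_0$. This proves \eqref{tay} with $M_m:=\Phi^{(m)}(\hat\jmath)/m!$.

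{\it Step 2: regular operators.} Let $W$ be a multilinear map from bounded functions to bounded functions. Let $W_z$ be the form obtained by evaluating it at $z$. For a given $k\ge1$, let $W_z^\circ$ be $W_z$ composed with $\av_{k-1}$ in every slot. Let $W^i_z$ be defined in the same way, but with $\Delta_k$ in slot $i$. Such compositions increase $|\cdot|_k$ by a factor of at most $2$. Call $W$ {\it regular} if, for all $k$ and $i$,
\begin{itemize}
\item[(a)] $|W_z|_k\le C$, and $\|W(f_1,\dots,f_m)\|_q\le C\|f_i\|_q\prod_{l\ne i}\|f_l\|_\infty$ for $q\in\{1,\infty\}$;
\item[(b)] $|W_z^\circ-W_{\tilde z}^\circ|_k\le C\omega_k$ for $z,\tilde z$ in the same cell of level $k-1$;
\item[(c)] the average of $W^i_z$ over $z$ in any cell of level $k-1$ has norm $|\cdot|_k$ at most $C\omega_k$.
\end{itemize}
The identity is regular, with zero on the left of (b) and (c). The derivatives of $F$ at the pilot are regular as maps with no arguments, by Lemma \ref{std}(iii) and \eqref{sm}. Sums of regular maps are regular.

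A pointwise product $WW'$ of regular maps with disjoint arguments is regular. Since $|\cdot|_k$ is multiplicative on tensor products, (a) and (b) are immediate. If slot $i$ belongs to $W$, then $(WW')^i_z=W^i_z\otimes W'^\circ_z$. By (b), we may freeze the second factor at one point of the cell, with error $O(\omega_k)$. Then (c) for $W$ gives (c) for the product.

If $S$ is smoothing and $W$ is regular, then $(SW)_z=\int S(z,z')W_{z'}\,dz'$ satisfies (a), and it satisfies (b) by the first part of \eqref{sm}. In the formula for $(SW)^i_z$, replace $S(z,\cdot)$ by $\av_{k-1}S(z,\cdot)$. The error is $O(\omega_k)$ by the second part of \eqref{sm}, and what remains is $O(\omega_k)$ by (c) for $W$. Thus
\begin{equation}\label{pt}
|(SW)^i_z|_k\le C\omega_k\qquad\text{for every }z,
\end{equation}
and in particular $SW$ is regular.

{\it Step 3.} By induction, $y^{(m)}(\hat\jmath)=\cG W$ with $W$ regular. So (a) and \eqref{pt} give \eqref{can} for $u(z)$ and $v(z)$, and hence for $U=\int u(0,x)\,dx$. The derivatives of $j\mapsto H(j/\rho,v)$ are regular as well. Then \eqref{L1} follows from \eqref{U} and (a) with $q=1$.\qed

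\medskip
\noindent{\it Point values for $d=1$.} It remains to prove the pointwise assertion of Theorem \ref{main}(ii) for $d=1$ and $s\le1$. Fix $z=(t,x)$ and let $\Phi$ be $u(z)$ or $v(z)$. Let $\varrho(z'):=|t-t'|^{1/2}+|x-x'|$.

The kernels of $\cV,\cV^*,\cU$ and $\cG_{\mathbf e}$ are bounded by $C$ times the parabolic distance to the power $-2$. Since $D=3$, their compositions obey the same bound, and so does $\cG$. Such kernels map the weight $\varrho^{-2}$ to $O(\varrho^{-2})$, so they act boundedly on $L^1(\varrho^{-2}dz')$. The induction for (a) works in this space too, and gives
\begin{equation}\label{wL1}
|M_m(f_1,\dots,f_m)|\le C\|\varrho^{-2}f_1\|_1\|f_2\|_\infty\cdots\|f_m\|_\infty .
\end{equation}

Take $K$, $K'$ and $n$ as in \S\ref{s4}. For $0\le k\le K'$, let $\mathcal R_k$ be the set of cells of level $k$ whose closures meet that of the level-$k$ cell containing $z$. There are $O(1)$ of them. Their unions $Q_k$ decrease in $k$, and $Q_0=Q$. Put $Q_{K'+1}:=\emptyset$. For $k<K'$ we have $\varrho\ge c2^{-k}$ on $Q_k\setminus Q_{k+1}$.

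Run Algorithm \ref{alg} once, independently, for every $R\in\mathcal R_k$, $k\le K'$ and $a\in A$. In step 3, replace $1_R/|R|$ by $\varphi_R:=\varphi1_{R\setminus Q_{k+1}}$. The particles do not depend on $\varphi$, so the sum of the outputs is a random linear functional of $\varphi$ with mean $\int\varphi j_a$. Its expected cost is $O(K^2)$.

We claim that the run for $R$ has variance at most $C4^k|R|\,\|\varphi_R\|_2^2\asymp2^{-k}\|\varphi_R\|_2^2$. By the Cauchy--Schwarz inequality and Lemma \ref{std}(ii), $|V_i|\le C|R|^{1/2}\|\varphi_R\|_2\,h_i$. Here we use $d=1$, so that $\int p_t^2\,dx\le Ct^{-1/2}$ is integrable at $t=0$. Hence steps 1 and 2 contribute $C(k+1)|R|\|\varphi_R\|_2^2$ to the variance. Step 3 contributes at most
\[
C\int_R\varphi_R^2(t',x')\int_{\TT}\frac{p_{2(t'-t^-)}(x'-x'')}{h_k(x'')}\,dx''\,dx'dt'\le C2^{-k}\|\varphi_R\|_2^2 ,
\]
which proves the claim.

Let $\chi:=2^{-k/2}$ on $Q_k\setminus Q_{k+1}$. Averaging $n$ copies of the functional gives estimates $\beta^i=P_{K'}\beta+\zeta^i$ with
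\[
\E\langle\zeta^i,\varphi\rangle^2\le Cn^{-1}\|\chi P_{K'}\varphi\|_2^2 .
\]
Since $\chi\le1$, \eqref{cov} holds. Now repeat the proof of Lemma \ref{var}, using the weighted bound in slot $i_0$ and \eqref{cov} in the other slots. By \eqref{wL1}, the functional in slot $i_0$ is represented by $\Pi_{i_0}\varphi$, where $|\varphi|\le C\varrho^{-2}$ times the uniform norms of the other arguments. If $|\varphi|\le\varrho^{-2}$ and $l\le K'$, then $|P_l\varphi|\le C(\varrho+2^{-l})^{-2}$, which is at most $C4^k$ on $Q_k\setminus Q_{k+1}$. Therefore
\[
\|\chi P_l\varphi\|_2^2\le C\sum_{k\le K'}2^{-k}\,16^k\,8^{-k}\le CK .
\]
So Lemma \ref{var} holds for $\Phi$ with an additional factor $K$. The estimators of \S\ref{s4}, with $Kn$ in place of $n$, then have error $O(\e)$. They use $O(K^3\e^{-\kappa_\res})$ trajectories on average.\qed

\subsection{Proof of Lemma \ref{mixed}}

We use \eqref{der} with $\phi=\phi_\alpha$ and $\phi'=\phi_{\alpha'}$. For $\alpha=(R,a)$, the function $H_\theta\phi_\alpha=\pi^*_av_1\psi_R$ is nonnegative, bounded and supported in $R$. Its integral, denoted by $q$, satisfies $q\asymp\ell^D$. Define $q'$ likewise. Lemma \ref{std}(i) gives $\|w\|_\infty\le C\ell$ and $\|w\|_1\le C\ell^D$, and the same holds for $w'$.

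For type I, every term of \eqref{der} containing $w$ or $w'$ is therefore $O(\ell^{D+1})$. The remaining term is
\[
-\lambda^{-1}\int_Q\mu\,\pi^*_{a_1}\pi^*_{a_2}v_1^2\psi_R^2\le-c\ell^D .
\]

For type II, put $h:=k\ell$. Let $t^-$ be the common initial time of $R$ and $R'$, and let $\tau:=t^--t$. The supports of $\phi$ and $\phi'$ are disjoint. Where $\tau<\ell^2$, Lemma \ref{std}(i) gives $|w(t,x)|\le C\exp(-c|x-x_R|^2/\ell^2)$, and similarly for $w'$. So this region contributes $O(e^{-ck^2})$ to \eqref{der}.

Where $\tau\ge\ell^2$, the integrand is $\mu H_{vv}[w,w']$. All drifts are parallel to $e_1$, so it equals
\[
\lambda^{-1}\mu\operatorname{Var}_{\pi^*}(b\cdot e_1)\,w_1w_1' .
\]
The factor in front of $w_1w_1'$ is $\asymp1$, by the choice of $\theta^0$. Lemma \ref{std}(i) and the mean value theorem give
\[
w_1(t,x)=q\Big[\partial_1p_\tau(x-x_R)+O\big((1+\ell/\tau)\,p_{C\tau}(x-x_R)\big)\Big].
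\]
The same holds for $w_1'$, with $q'$ and $x_R+he_2$. The product of the two leading terms is nonnegative at every point, because $p_\tau$ is a product over coordinates and the two centers have the same first coordinate. For $\tau\in[h^2,2h^2]$, its integral in $x$ is at least $cqq'h^{-d-2}$. Hence the leading terms contribute at least $cqq'h^{-d}$. Since $d\ge2$, the terms containing an error contribute in absolute value at most
\[
Cqq'\int_0^T\tau^{-1/2}(1+\ell/\tau)\,\tau^{-d/2}e^{-ch^2/\tau}\,d\tau\le Cqq'h^{-d}(h+\ell/h)=o(qq'h^{-d}).
\]
The mixed derivative is therefore at least $c\ell^{2D}h^{-d}=c\gamma\ell^D$.\qed

\subsection{Proof of Theorem \ref{main}(iv)}

For any policy $\pi$, It\^o's formula and \eqref{hjb} give
\begin{equation}\label{reg}
U(\theta)-J(\pi)=\lambda\int_Q\mu^\pi\,\KL(\pi\|\pi^*),
\end{equation}
where $\mu^\pi\asymp1$ is the density of the state under $\pi$.

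{\it Upper bound.} Take $4^{-ks}\asymp\e$ and $n\asymp2^{Dk}/\e\asymp\e^{-1-D/(2s)}$. Estimate $P_kj$ by \eqref{Y} from $n$ trajectories per action. The mean squared $L^2$ distance of this estimate from $j$ is at most $C(4^{-ks}+2^{Dk}/n)\le C\e$. Choose $\hat\theta\in\Theta$ whose current is nearest to the estimate in $L^2$, up to $\e$. Then $\E\|\hat\jmath-j\|_2^2\le C\e$. The operators $\cV^*$ and $\cG_{\mathbf e}$ are bounded on $L^2$, so \eqref{sys} gives
\[
\|\hat\theta-\theta\|_2+\|\hat v-v\|_2\le C\|\hat\jmath-j\|_2 .
\]
By \eqref{reg}, the optimal policy of $\hat\theta$ has expected loss $O(\e)$. Markov's inequality and a rescaling of $\e$ finish the proof.

{\it Lower bound, in protocol} (res). Use the construction of \S\ref{s6} with $\theta^0$ replaced by $0$. Take independent uniform signs $\xi_R$ for the indices $(R,a_1)$ with $R\subset R^*$. On $R$ we then have $\xi_R(\pi^*_{a_1}-1/|A|)\ge c\delta\psi_R$. Given the learner's policy $\hat\pi$, guess $\xi_R$ by the sign of $\int\psi_R(\hat\pi_{a_1}-1/|A|)$. By \eqref{reg} and the inequalities of Pinsker and Cauchy--Schwarz, each wrong guess contributes at least $c\delta^2\ell^D$ to the loss.

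By \eqref{qv}, $\sum_R\E_*m_R^2\le\delta^2nT$. Suppose that $n\le c_1\delta^{-2}\ell^{-D}$ with $c_1$ small. Then, with probability at least $0.9$, at least half of the signs have $|m_R|\le\frac12$. Given the data the signs are independent, and each of these is guessed wrongly with probability at least $\frac14$. So the loss is at least $c\delta^2$ with probability at least $0.9-o(1)$. Taking $\delta^2$ to be a large multiple of $\e$ shows that $n\ge c\,\e^{-1-D/(2s)}$ is necessary.\qed

\end{document}
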